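# Lumped Context Trees on Growing Alphabets: Optimal Approximation of BIC under the Small-Set Expansion Hypothesis

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study selection by AIC or BIC among context trees in which each node may lump one group of its children into a single state. The alphabet may grow with the sample size $n$. We show that the pruning rule of the Context algorithm comes within $n\mu\log(1/\mu)$ of the criterion value of every first order tree whose lumped state carries at most a fraction $\mu\le 1/e$ of the data. A randomized polynomial-time algorithm achieves $n\mu\{\log(1/\mu)-\log\log(1/\mu)+10\}$. Assuming the Small-Set Expansion Hypothesis for randomized algorithms, we prove that for every fixed small $\mu$ no polynomial-time algorithm can replace $+10$ by $-10$, even on samples from one-dependent stationary Markov chains. Under this hypothesis, the Context rule thus has the optimal leading term as $\mu\to0$. Both upper bounds extend to trees of arbitrary depth. Independently of the hypothesis, exact minimization of the criterion is NP-hard.

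*Key words:* BIC, computational lower bound, Context algorithm, lumped states, model selection, small-set expansion, variable length Markov chain.

*Running Heading:* Lumped context trees

## 1 Introduction

A variable length Markov chain (VLMC) saves parameters by giving the same transition law to many pasts. Ferrari & Wyner (2003), following Bühlmann & Wyner (1999), allow two kinds of saving. A branch of the context tree may stop early, and some children of a node may be lumped into one state while the others stay separate. The second device matters most on large alphabets, where it would otherwise cost a state for every symbol to single out one of them.

Ferrari and Wyner motivate the Context algorithm of Rissanen (1983) by asserting that selection by AIC or BIC is computationally infeasible. Csiszár & Talata (2006) later computed the BIC tree in linear time. Their trees, however, have no lumped states. With lumping on an alphabet of size $k$, every node offers about $2^k$ choices, and Remark 7 of Ferrari & Wyner (2003) lets $k$ grow with the sample size.

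The Context algorithm avoids this search by comparing each child with its parent. This is a crude substitute, because a group of children may resemble each other without resembling the parent. We ask how much is lost, and how much of the loss any feasible algorithm could recover.

Take as competitors the first order trees whose lumped state carries at most a small fraction $\mu$ of the $n$ observations. We show that the Context rule loses at most $n\mu\log(1/\mu)$ in the criterion. Our main result is that, under the Small-Set Expansion Hypothesis, the smallest loss that a randomized polynomial-time algorithm can guarantee over all alphabets is
$$
n\mu\left\{\log\frac1\mu-\log\log\frac1\mu+O(1)\right\}.
$$
The upper bound is unconditional and uses semidefinite programming. The lower bound holds for samples from one-dependent Markov chains whose alphabet size is at least of order $\sqrt n$. We also prove that exact selection is NP-hard. Thus, unless P = NP, the infeasibility asserted by Ferrari and Wyner is real for their model class on unrestricted alphabets.

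Section 2 defines the trees and the criterion, and Section 3 describes the algorithm. Section 4 states the results and relates them to earlier work, and Section 5 concludes. The proofs are in the Appendix.

## 2 Context trees with lumped states

### 2.1 Definition

Let $\mathcal X$ be an alphabet of size $k$, with $2\le k\le n$, and let $d\in\{1,\dots,n\}$ be a bound on the depth. The data are $x_{1-d},\dots,x_n$.

A word $w=w_1\cdots w_j$ with $j\le d$ *precedes* the time $t\in\{1,\dots,n\}$ if $x_{t-i}=w_i$ for all $i\le j$. Its children $wu$, $u\in\mathcal X$, reach one step further into the past. We identify a word with the set of times that it precedes, and write $wS=\bigcup_{u\in S}wu$ for $S\subseteq\mathcal X$. When $w$ is empty we simply write $S$.

**Definition 1**
A *tree* $\tau$ is a set of words of length at most $d$ that contains the empty word and contains $w$ whenever it contains $wu$. For $w\in\tau$, let $S_w=\{u:wu\notin\tau\}$.

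(i) If $S_w\neq\emptyset$, then $w$ is a *state*. The number of states is $s(\tau)$.

(ii) If $S_w=\mathcal X$, the state is *terminal* and governs the times $A_w=w$. Any other state governs the times $A_w=wS_w$.

(iii) A state is *lumped* if $2\le|S_w|\le k-1$. The set of lumped states is $\mathcal L(\tau)$.

These are the state spaces of Definition 4 in Ferrari & Wyner (2003). The sets $A_w$ partition $\{1,\dots,n\}$.

The trees of depth at most one are the trees $\tau_S$, $S\subseteq\mathcal X$, in which the symbols of $S$ share one state and every other symbol is a state by itself. In particular, $\tau_\emptyset$ is the full first order Markov chain.

### 2.2 The selection criterion

Logarithms are natural, $H$ is entropy and $D(\cdot,\cdot)$ is Kullback-Leibler information. For a set $A$ of times, let $N(A)$ be its cardinality and $\widehat P_A$ the empirical law of $(x_t)_{t\in A}$. Put $L(A)=N(A)H(\widehat P_A)$, with $L(\emptyset)=0$.

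**Definition 2**
For a penalty $\lambda=\lambda(k,n)>0$, the *information criterion* is
$$
\mathrm{IC}(\tau)=\sum_{\text{states }w}L(A_w)+\lambda\, s(\tau).
$$

The first term is minus the maximized log-likelihood. AIC corresponds to $\lambda=k-1$, and BIC to $\lambda=\frac12(k-1)\log n$.

## 3 The Context rule

Let $\Delta_{wu}=N(wu)D(\widehat P_{wu},\widehat P_w)$, with value zero if $N(wu)=0$. The Context algorithm with cut-off $\lambda$ prunes a terminal node $wu$ when
$$
\Delta_{wu}<\lambda. \tag{1}
$$
To treat all depths at once, we insert this rule into the backward recursion used by Csiszár & Talata (2006).

**The algorithm**

*Step 1.* List the words of length at most $d$ with $N(w)>0$, together with the children of those shorter than $d$. If $|w|=d$ or $N(w)=0$, declare $w$ terminal and set $J(w)=L(w)+\lambda$.

*Step 2.* Treat the remaining words in order of decreasing length. Put
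$$
J_w(S)=\lambda 1_{\{S\ne\emptyset\}}+L(wS)+\sum_{u\notin S}J(wu),
\qquad
\widehat S=\{u:\Delta_{wu}<J(wu)-L(wu)\}.
$$
Of the two sets $\widehat S$ and $\emptyset$, select one with the smaller $J_w$, and call this value $J(w)$.

*Step 3.* Starting from the root, remove at each node the selected children and their descendants. Call the resulting tree $\widehat\tau$.

The running time is polynomial in $n$, and $\mathrm{IC}(\widehat\tau)$ equals the value of $J$ at the root.

*Remark 1.* For a terminal child we have $J(wu)-L(wu)=\lambda$, so the test defining $\widehat S$ is exactly (1). For $d=1$, the algorithm applies (1) and then compares the outcome with the unpruned tree.

*Remark 2.* We describe the algorithms in exact arithmetic. Working with $O(\log n)$ digits adds at most $1/n$ to their guarantees, and the lower bounds tolerate this error.

## 4 Optimality

The first assumption covers AIC and BIC, as well as the cut-off $(2k+4)\log n$, which is admissible in Ferrari & Wyner (2003).

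**Assumption 1.** The penalty $\lambda(k,n)$ is computable in polynomial time and nondecreasing in $n$. For some constant $C_0$ and all $n\ge8$,
$$
k-1\le\lambda(k,n)\le C_0k\log n .
$$

For the second assumption, let $G$ be a symmetric stochastic matrix with rational entries, indexed by a finite set $V$. Write $\langle f,g\rangle=|V|^{-1}\sum_v f(v)g(v)$ and $\mathrm{vol}(A)=|A|/|V|$.

**Assumption 2.** For every $\eta>0$ there is $\delta\in(0,1)$ such that no randomized polynomial-time algorithm, given $G$ with $\delta|V|$ an integer, distinguishes the following cases with error probability at most $1/3$.

- (Yes) Some $A\subseteq V$ with $\mathrm{vol}(A)=\delta$ has $\langle1_A,G1_A\rangle\ge(1-\eta)\delta$.
- (No) Every $A\subseteq V$ with $\mathrm{vol}(A)=\delta$ has $\langle1_A,G1_A\rangle\le\eta\delta$.

This is the randomized form of the Small-Set Expansion Hypothesis of Raghavendra & Steurer (2010). It follows from their NP-hardness formulation if $\mathrm{NP}\not\subseteq\mathrm{BPP}$. It is an unproved conjecture, and among our theorems only Theorem 3 uses it.

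We briefly review the closest work. Without lumping, the criterion can be minimized efficiently (Csiszár & Talata, 2006; Garivier, 2006), and Garivier & Leonardi (2011) compare the minimizer with the output of the Context algorithm. The parsimonious context trees of Bourguignon & Robelin (2004) permit more general mergers. For these, Eggeling *et al.* (2019) accelerate exponential-time exact algorithms, and Ghani *et al.* (2024) propose approximate inference. Chaudhuri & McGregor (2008) and Cicalese & Laber (2018) give approximation and hardness results for partitioning distributions into a prescribed number of clusters. None of these results determines how well the criterion of Definition 2 can be approximated, and we know of no earlier lower bound for it.

Several of our tools are borrowed. Reductions that permute tuples of vertices and resample most coordinates come from Raghavendra & Steurer (2010) and Raghavendra *et al.* (2012); see also Manurangsi (2017). The latter two papers use invariance principles, whereas we need a bound on relative entropy and derive it from the chain rule. Gaussian threshold rounding is familiar from Charikar *et al.* (2006) and Raghavendra & Tan (2012). Our use of pairwise independence follows Chor & Goldreich (1989).

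For a lumped state put $p_w=N(A_w)/N(w)$, with $0/0=0$. Define
$$
R_c(p)=p\left\{\log\frac1p-\log\log\frac1p+c\right\}\quad(0<p<1),\qquad R_c(0)=R_c(1)=0 .
$$

**Theorem 1**
*For every $\lambda>0$, all data and every tree $\tau$,*
$$
\mathrm{IC}(\widehat\tau)\le\mathrm{IC}(\tau)+\sum_{w\in\mathcal L(\tau)}N(w)\,p_w\log\frac1{p_w}. \tag{2}
$$

**Theorem 2**
*Under Assumption 1, there is a randomized polynomial-time algorithm with the following property. For all data, with probability at least $1-1/n$, its output $\widetilde\tau$ satisfies*
$$
\mathrm{IC}(\widetilde\tau)\le\mathrm{IC}(\tau)+\sum_{w\in\mathcal L(\tau)}N(w)R_{10}(p_w)\qquad\text{for every tree }\tau .
$$

Let
$$
\mathrm{IC}_\mu=\min\{\mathrm{IC}(\tau_S):N(S)\le\mu n\}.
$$
Both $p\log(1/p)$ and $R_{10}(p)$ increase on $[0,1/e]$. For $\mu\le1/e$, the two theorems therefore give
$$
\mathrm{IC}(\widehat\tau)\le\mathrm{IC}_\mu+n\mu\log\frac1\mu,\qquad
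\mathrm{IC}(\widetilde\tau)\le\mathrm{IC}_\mu+nR_{10}(\mu).
$$
Neither algorithm needs to know $\mu$. The next theorem is the matching lower bound.

**Theorem 3**
*Suppose that Assumptions 1 and 2 hold. Fix $\mu\in(0,e^{-13}]$ and a polynomial-time computable depth bound $d=d(n)$. No randomized polynomial-time algorithm returns, for all alphabets and data and with probability at least $3/4$, a tree $\tau$ with*
$$
\mathrm{IC}(\tau)\le\mathrm{IC}_\mu+nR_{-10}(\mu). \tag{3}
$$
*This remains true if (3) is required only for samples from stationary, one-dependent, first order Markov chains with uniform marginal law. The probability is then taken over the sample as well.*

The algorithm in Theorem 3 may return any tree of depth at most $d$, with lumped states of any size.

For every $c<1$ we have $c\mu\log(1/\mu)\le R_{-10}(\mu)$ when $\mu$ is small. Hence, under Assumptions 1 and 2, **no polynomial-time algorithm satisfies (2) with the sum multiplied by a constant smaller than one.**

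The last theorem concerns exact selection. Its third part treats the polylogarithmic alphabets of Remark 7 in Ferrari & Wyner (2003).

**Theorem 4**
*Under Assumption 1, consider the problem of finding a tree whose criterion value is within $1/n$ of the minimum.*

*(i) It can be solved in time $2^kn^{O(1)}$, which is polynomial if $k=O(\log n)$.*

*(ii) It is NP-hard, even for $d=1$.*

*(iii) Suppose that, for every fixed $a$, it can be solved in polynomial time on inputs with $k\le(\log n)^a$. Then every problem in NP can be solved in time $\exp\{O(m^\varepsilon)\}$ on inputs of length $m$, for every $\varepsilon>0$.*

*Example 1.* The rule (1) can incur the whole loss allowed by (2). Fix a rational $\mu\in(0,1)$ and $\varepsilon>0$, and let $k\to\infty$. Place $\mu k$ symbols on one circle and the others on a second circle. Draw $r$ arcs from each symbol to each of its next $\ell=\lfloor\sqrt k\rfloor$ clockwise neighbours. Exchange the heads of two arcs, one from each circle.

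An Euler circuit now gives data with $n=k\ell r$ and $\Delta_u=\ell r\{\log(k/\ell)+o(1)\}$ for every $u$. Take the least $r$ with $\lambda\le\ell r\{\log(k/\ell)-\varepsilon\}$. Then (1) prunes nothing. However, lumping the first circle lowers the criterion by
$$
\lambda(\mu k-1)-\mu n\{\log(\mu k/\ell)+o(1)\}=n\mu\{\log(1/\mu)-\varepsilon+o(1)\}.
$$

*Remark 3.* The hard samples in Theorem 3 have $n=O(k^2)$. Large alphabets are unavoidable in that statement, because $\tau_\emptyset$ is always within $k\lambda=O(k^2\log n)$ of $\mathrm{IC}_\mu$. The theorem concerns the value of the criterion and does not contradict consistency on a fixed alphabet.

*Remark 4.* We have not optimized the constants. The bound of Theorem 2 is smaller than (2) only for extremely small $p_w$. Its purpose is to show that the second term in Theorem 3 is correct.

## 5 Conclusions

Allowing one lumped group at each node makes BIC selection of a context tree NP-hard when the alphabet is unrestricted. Comparing each child with its parent, as the Context algorithm does, gives an approximation with the explicit error (2).

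Under the Small-Set Expansion Hypothesis, the constant in this error cannot be lowered in polynomial time. For first order competitors with a lumped state of small mass $\mu$, the best possible improvement is then $n\mu\{\log\log(1/\mu)+O(1)\}$. We do not know whether Theorem 3 follows from $\mathrm{NP}\not\subseteq\mathrm{BPP}$ alone.

## Appendix

### Proof of Theorem 1

Fix a word $w$ treated in Step 2, and put $N=N(w)$. Choose uniformly a time $t$ preceded by $w$, and set $U=x_{t-|w|-1}$ and $Y=x_t$. Let $\pi$ be the law of $U$. For $f:\mathcal X\to[0,1]$ and $g\ge0$, define
$$
Tf(y)=\mathbb E[f(U)\mid Y=y],\qquad \mathrm{Ent}(g)=\mathbb E[g\log g]-\mathbb E g\,\log\mathbb E g .
$$
Here and below, functions of $y$ inside an expectation are evaluated at $Y$. If $\pi(S)=p$, then $T1_S$ takes values in $[0,1]$ and has mean $p$. Hence
$$
0\le\mathrm{Ent}(T1_S)\le p\log(1/p). \tag{4}
$$

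Evaluating $-\sum_{t\in wS}\log\widehat P_w(x_t)$ in two ways gives
$$
\sum_{u\in S}\{L(wu)+\Delta_{wu}\}=L(wS)+N(wS)D(\widehat P_{wS},\widehat P_w)=L(wS)+N\,\mathrm{Ent}(T1_S).
$$
Put $c_u=\{J(wu)-L(wu)-\Delta_{wu}\}/N$ and
$$
\Phi(f)=\sum_uc_uf(u)+\mathrm{Ent}(Tf).
$$
Then
$$
J_w(S)\le\lambda+\sum_uJ(wu)-N\Phi(1_S),\quad\text{with equality if }S\neq\emptyset. \tag{5}
$$
Since $\widehat S=\{u:c_u>0\}$, it follows from (4) that
$$
\Phi(1_{\widehat S})\ge\sum_u\max(c_u,0)\ge\Phi(1_S)-p\log(1/p). \tag{6}
$$
Thus $J(w)\le J_w(S)+Np\log(1/p)$ for all nonempty $S$. The same holds for $S=\emptyset$, which is a candidate in Step 2. The error term vanishes for $S=\emptyset$ and $S=\mathcal X$.

Now let $\tau$ be any tree. If $|S_w|=1$ at some node, add the missing child. This changes neither side of (2).

We claim that, for $w\in\tau$, the value $J(w)$ is at most the total contribution of $w$ and its descendants to the right side of (2). This is clear if $|w|=d$. If $N(w)=0$, it holds because the subtree contains at least one state. For the other nodes it follows by backward induction, applying the preceding bound with $S=S_w$. At the root, the claim is (2). ∎

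### Proof of Theorem 2

We keep the notation above and add further candidates in Step 2.

**Lemma 1**
*Let $p\in\{1/N,\dots,(N-1)/N\}$. In randomized polynomial time one can find a set $S'$ such that, with probability at least $1-n^{-3}$,*
$$
\Phi(1_{S'})\ge\Phi(1_S)-R_{10}(p)\qquad\text{whenever }\pi(S)=p .
$$

*Proof.* Put $\Lambda=\log(1/p)$. If $\Lambda\le e^{10}$, then $\widehat S$ works by (6). Assume from now on that $\Lambda>e^{10}$.

*The relaxation.* Consider vectors $v_u$, with $b_u=\|v_u\|^2$, subject to $v_u=0$ if $\pi_u>p$ and to
$$
b_u\le1,\qquad\langle v_u,v_{u'}\rangle\ge0,\qquad\sum_u\pi_ub_u\le p,\qquad\sum_{u'}\pi_{u'}\langle v_u,v_{u'}\rangle\le2pb_u. \tag{7}
$$
Put $\sigma=\mathbb E\|Tv\|^2$, and let OPT be the maximum of $\sum_uc_ub_u+\Lambda\sigma/128$.

This is a bounded semidefinite program in the Gram matrix, with polynomially bounded coefficients. On $\{u:\pi_u\le p\}$, the matrix with entries $(p/2)(1_{\{u=u'\}}+p/2)$ is strictly feasible with inverse polynomial slack. The ellipsoid method therefore finds a feasible solution of value at least $\mathrm{OPT}-p$ in polynomial time (Grötschel *et al.*, 1988).

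If $\pi(S)=p$, the one-dimensional vectors $v_u=1_S(u)$ are feasible. Put $\rho=\mathbb E(T1_S)^2/p$. Jensen's inequality gives $\mathrm{Ent}(T1_S)\le p(\Lambda+\log\rho)$. Also
$$
\log\rho\le\Lambda\rho/128-1+\log(128/\Lambda).
$$
Since $\log128<5$, we obtain
$$
\Phi(1_S)\le\mathrm{OPT}+R_4(p). \tag{8}
$$

*The rounding.* Given a feasible solution, we construct a random $f:\mathcal X\to[0,1]$ with mean $b$ such that
$$
\mathbb E_f\,\mathrm{Ent}(Tf)\ge\Lambda\sigma/128-3p. \tag{9}
$$
We use the variational inequality
$$
\mathrm{Ent}(g)\ge\mathbb E[gh]-\mathbb Eg\,\log\mathbb Ee^h, \tag{10}
$$
which holds for every function $h$.

Let $B=\{u:b_u>\sqrt p\}$, so that $\pi(B)\le\sqrt p$. Put $z'=T(v1_B)$ and $z=T(v1_{B^c})$. At least one of $\mathbb E\|z'\|^2$ and $\mathbb E\|z\|^2$ is at least $\sigma/4$.

Suppose first that $\mathbb E\|z'\|^2\ge\sigma/4$. Take $f=b$ and $h=(\Lambda/2)T1_B$. The Cauchy-Schwarz inequality gives $\|z'\|^2\le Tb\cdot T1_B$. By convexity, $e^h\le1+p^{-1/2}T1_B$, so $\mathbb Ee^h\le2$. Now (10) gives $\mathrm{Ent}(Tb)\ge\Lambda\sigma/8-p\log2$, which implies (9).

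Suppose next that $\mathbb E\|z\|^2\ge\sigma/4$. Let $e_y=z(y)/\|z(y)\|$ if $\|z(y)\|\ge p^{3/4}$, and $e_y=0$ otherwise. Call $u$ *light* if $0<b_u\le\sqrt p$. For light $u$, put
$$
\bar v_u=v_u/\sqrt{b_u},\qquad\theta(u,y)=\langle\bar v_u,e_y\rangle\in[0,1].
$$
For other $u$, put $\theta(u,y)=0$.

Let $\sigma'=\mathbb E[\|z(Y)\|^21_{\{e_Y\ne0\}}]$. Then $\sigma'=\mathbb E[\sqrt{b_U}\,\theta(U,Y)\|z(Y)\|]$, and Cauchy-Schwarz gives
$$
\mathbb E[b_U\theta(U,Y)^2]\ge\sigma'\ge\sigma/4-p^{3/2}. \tag{11}
$$
For each fixed light $u$, the constraints (7) give
$$
\mathbb E\,\theta(u,Y)\le p^{-3/4}\,\mathbb E\langle\bar v_u,z(Y)\rangle\le2p^{1/4}\sqrt{b_u}\le2\sqrt p. \tag{12}
$$

Choose $t_0$ so that a standard normal variable exceeds $t_0$ in absolute value with probability $\sqrt p$. Since $\Lambda>e^{10}$, we have $t_0^2\ge\Lambda/2$. Put $\phi(x)=p^{-1/2}1_{\{|x|>t_0\}}$. Draw a standard Gaussian vector $Z$ and define
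$$
f(u)=\begin{cases}b_u\,\phi(\langle Z,\bar v_u\rangle),&u\text{ light},\\ b_u,&\text{otherwise},\end{cases}
\qquad h(y)=\frac{\langle Z,e_y\rangle^2}{16}.
$$
Then $0\le f\le1$ and $\mathbb E_Zf=b$.

For light $u$, write $\langle Z,e_y\rangle=\theta\xi+\theta'\xi'$. Here $\theta=\theta(u,y)$ and $0\le\theta'\le1$, and $\xi=\langle Z,\bar v_u\rangle$ and $\xi'$ are independent standard normal variables. It follows that $\mathbb E_Z[\phi(\xi)h(y)]\ge\theta^2\Lambda/32$. By (11),
$$
\mathbb E_Z\,\mathbb E[Tf\cdot h]=\mathbb E_Z\,\mathbb E[f(U)h(Y)]\ge\Lambda\sigma/128-p. \tag{13}
$$

Next, $h(y)\le(\theta^2\xi^2+\xi'^2)/8$ and $e^{\theta^2\xi^2/8}\le1+\theta e^{\xi^2/8}$. We have $\mathbb E_Ze^{\xi'^2/8}=2/\sqrt3$, and Cauchy-Schwarz gives $\mathbb E_Z[\phi(\xi)e^{\xi^2/8}]\le2p^{-1/4}$. Together with (12), this shows that
$$
\mathbb E_Z\big[f(u)\,\mathbb Ee^{h}\big]\le\frac2{\sqrt3}\,(1+4p^{1/4})\,b_u\le2b_u .
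$$
The bound $2b_u$ also holds when $u$ is not light, because $\mathbb E_Ze^{h(y)}\le\sqrt{8/7}$. Averaging over $u$ and using $\log x\le x$, we find that the last term of (10), with $g=Tf$, has mean at most $2p$. With (13), this proves (9).

*Conclusion.* By (9), the mean of $\Phi(f)$ is at least $\mathrm{OPT}-4p$. The function $\Phi$ is polynomially bounded and $p\ge1/n$. So a single draw has $\Phi(f)\ge\mathrm{OPT}-5p$ with at least inverse polynomial probability. Polynomially many draws reduce the failure probability to $n^{-3}$.

Finally, $\Phi$ is convex, because Ent is the supremum over $h$ of the linear functionals in (10). We can therefore move the coordinates of $f$ to $0$ or $1$, one at a time, without decreasing $\Phi$. By (8), the resulting set loses at most $R_9(p)$. The remaining slack $p$ absorbs the errors of finite precision. ∎

In Step 2, add the sets of Lemma 1, for all $p$, to the two original candidates. There are at most $\sum_{|w|<d}N(w)\le n^2$ calls, so all of them succeed with probability at least $1-1/n$.

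On this event, (5) gives $J(w)\le J_w(S)+NR_{10}(\pi(S))$ for every $S$. The cases $\pi(S)\in\{0,1\}$ are covered by the original candidates. The induction in the proof of Theorem 1 now completes the proof. ∎

### Proof of Theorem 3

It suffices to prove the statement about Markov samples, which is the stronger one. We turn a matrix $G$ into a channel, the channel into a Markov chain, and the chain into a sample.

*Constants.* Put
$$
\Lambda=\log(1/\mu)\ge13,\qquad M=\lceil32\Lambda\rceil,\qquad\kappa=24\Lambda^2/\mu .
$$
Note that $3\mu\Lambda^2\le1/4$. Fix a rational $\eta>0$ with
$$
\eta\le\mu^2/32,\qquad34\mu^{-5}\kappa^2\sqrt\eta\le1/4, \tag{14}
$$
and take the $\delta$ that Assumption 2 provides for $\eta/2$. These constants stay fixed, and all asymptotics refer to $|V|\to\infty$.

Round the off-diagonal entries of $G$ down to multiples of $1/\lceil2|V|/\eta\rceil$, and move the remainder to the diagonal. This raises $\langle1_A,G1_A\rangle$ by an amount between $0$ and $\eta\,\mathrm{vol}(A)/2$. The two cases of Assumption 2 then hold with parameter $\eta$. Moreover, a step of $G$ can now be generated from a uniform variable with $O(|V|)$ values.

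**Lemma 2**
*In the No case with $\delta|V|\ge2$, we have $\delta\le16\eta$. Moreover,*
$$
\|G1_B\|^2\le17\kappa^2\sqrt\eta\,\delta\qquad\text{whenever }\mathrm{vol}(B)\le\kappa\delta .
$$

*Proof.* Any $A\subseteq V$ splits into at most $1+3\,\mathrm{vol}(A)/\delta$ pieces of volume at most $\delta/2$. Any two such pieces lie in a common set of volume $\delta$. Hence, for all $A$ and $B$,
$$
\langle1_A,G1_B\rangle\le\eta\delta\,\{1+3\,\mathrm{vol}(A)/\delta\}\{1+3\,\mathrm{vol}(B)/\delta\}.
$$
Taking $A=B=V$ gives the first claim.

For the second, take $A=\{G1_B>\sqrt\eta\}$, which has volume at most $\kappa\delta/\sqrt\eta$. Since $0\le G1_B\le1$,
$$
\|G1_B\|^2\le\sqrt\eta\,\kappa\delta+\langle1_A,G1_B\rangle\le\sqrt\eta\,\kappa\delta+16\kappa^2\sqrt\eta\,\delta .\qquad∎
$$

If $\delta>16\eta$, there are no large No instances and the distinguishing problem is trivial. Therefore $\delta\le16\eta\le\mu^2/2$. Put
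$$
m=\lfloor\mu/\delta\rfloor\ge\mu/(2\delta),\qquad m'=\lceil(1-1/\Lambda)m\rceil .
$$

*The channel.* Define a channel $W_1$ from $V$ to $V^M$ as follows. Take one step of $G$ from the input, and put the resulting vertex in a uniformly chosen position. Fill the other $M-1$ positions with independent uniform vertices.

Now define a channel $W$ from $\mathcal U=V^m$ to $\mathcal Y=V^{Mm'}$. Permute the input coordinates uniformly at random, and apply $W_1$ independently to the first $m'$ of them. Both channels map the uniform law to the uniform law.

In the rest of this proof, densities are taken with respect to uniform laws. We write $D(\nu)$ for the Kullback-Leibler information of a law, or density, $\nu$ relative to the uniform law.

**Lemma 3**

*(i) In the Yes case, there is a set $S_0\subseteq\mathcal U$ of relative size $p_0=1-(1-\delta)^m\in[\mu-\mu^2,\mu)$ whose uniform law $\nu$ satisfies $D(\nu W)\ge\Lambda-\log\Lambda-7$.*

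*(ii) In the No case, $D(\nu W)\le1$ for every law $\nu$ on $\mathcal U$ with density at most $\mu^{-2}$.*

*Proof.* (i) Let $A$ be the set in the Yes case, and let $S_0$ consist of the tuples that meet $A$. The bounds on $p_0$ follow from $m\delta-(m\delta)^2/2\le p_0<m\delta$.

Under $\nu$, the first coordinate that lies in $A$ is uniform on $A$. It is transmitted with probability $m'/m$, and its step stays in $A$ with probability at least $1-\eta$. So the output meets $A$ with probability at least $1-2/\Lambda$. A uniform output does so with probability at most $Mm'\delta\le33\Lambda\mu$. By data processing,
$$
D(\nu W)\ge(1-2/\Lambda)\log\frac1{33\Lambda\mu}-\log2\ge\Lambda-\log\Lambda-7 .
$$

(ii) Let $(U_1,\dots,U_m)$ be the permuted input. It is exchangeable and has density at most $\mu^{-2}$. Let $f_j$ be the density of $(U_1,\dots,U_j)$, evaluated at these variables, with $f_0=1$. Let $g_j$ be the conditional density of $U_j$ given $U_1,\dots,U_{j-1}$.

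Given $U_1,\dots,U_{j-1}$, the $j$th output block is independent of the earlier blocks and has law $g_jW_1$. The chain rule and convexity therefore give
$$
D(\nu W)\le\sum_{j\le m'}\mathbb E\,D(g_jW_1),\qquad\sum_{j\le m'}\mathbb E\,D(g_j)\le2\Lambda. \tag{15}
$$

Under the same conditioning, there remain $m-j+1\ge m/\Lambda$ input coordinates. Each has density $g_j$, and their joint density is at most $1/(\mu^2f_{j-1})$. Subadditivity of entropy yields the pointwise bound
$$
D(g_j)\le\frac\Lambda m\log\frac1{\mu^2f_{j-1}}. \tag{16}
$$

Consider first the event $\{f_{j-1}<\mu\}$. There we use $D(g_jW_1)\le D(g_j)$. Integrate (16) over this event, noting that $x\log\{1/(\mu^2x)\}\le3\mu\Lambda$ for $0<x<\mu$. This shows that these events contribute at most $3\mu\Lambda^2\le1/4$ in total to the first sum in (15).

On the event $\{f_{j-1}\ge\mu\}$, the density $g=g_j$ satisfies $g\le\mu^{-3}$, and (16) gives $D(g)\le6\Lambda^2\delta/\mu$. Now $D(g)$ is the uniform average of $\psi(g)$, where $\psi(x)=x\log x-x+1$. We have $\psi(x)\ge(x-1)^2/4$ on $[0,2]$ and $\psi(x)\ge1/4$ on $[2,\infty)$. With $B=\{g>2\}$, it follows that
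$$
\|(g-1)1_{B^c}\|^2\le4D(g),\qquad\mathrm{vol}(B)\le4D(g)\le\kappa\delta .
$$

The law $gW_1$ has density $M^{-1}\sum_{i=1}^M(Gg)(y_i)$. We bound its information by its $\chi^2$-divergence, use that $G$ is a contraction, and apply Lemma 2:
$$
\begin{aligned}
D(gW_1)&\le\frac1M\|G(g-1)\|^2\le\frac2M\left\{4D(g)+\mu^{-6}\|G1_B\|^2\right\}\\
&\le\frac8MD(g)+34\mu^{-6}\kappa^2\sqrt\eta\,\delta .
\end{aligned}
$$
Sum over $j\le m'\le\mu/\delta$. By (14) and (15), these events contribute at most $16\Lambda/M+1/4\le3/4$. The two contributions add up to at most one. ∎

*The Markov chain.* We need all transition laws to have the same entropy, and we arrange this by appending a hash of the channel's randomness.

Write the output of $W$ on input $u$ as $F(u,\omega)$, where $\omega$ is uniform on a set $\Omega$ with $|V|\le|\Omega|\le|V|^{O(1)}$. Choose a prime $q$ between $Q$ and $2Q$, where $Q=(|\mathcal U||\mathcal Y||\Omega|)^4$. Regard $\Omega$ as a subset of the field $\mathbb F_q$.

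Let $\zeta_t=(u_t,a_t,b_t)$ be uniform on $\Xi=\mathcal U\times\mathbb F_q^*\times\mathbb F_q$, and let $\omega_t$ be uniform on $\Omega$, all independently. Define
$$
X_t=\big(\zeta_t,\;F(u_{t-1},\omega_t),\;a_{t-1}\omega_t+b_{t-1}\big)\in\mathcal X=\Xi\times\mathcal Y\times\mathbb F_q .
$$
This is a stationary, one-dependent, first order Markov chain with uniform marginal law. Since $a_{t-1}\ne0$, each transition law is uniform on exactly $\ell=|\Xi||\Omega|$ symbols. Also
$$
q\le\ell\le k\le q^4,\qquad q^{3/4}\le k/\ell\le q^{5/4}. \tag{17}
$$

For nonempty $S\subseteq\mathcal X$, put $p=|S|/k$. Let $P_S$ and $\nu_S$ be the laws of $X_1$ and of $u_0$, respectively, given $X_0\in S$. Both have density at most $1/p$.

**Lemma 4**
*For every nonempty $S\subseteq\mathcal X$,*
$$
D(\nu_SW)\le D(P_S)\le D(\nu_SW)+\frac2{p|\Omega|}.
$$

*Proof.* Condition on $X_0\in S$. The first component of $X_1$ is uniform and independent of the other two, and the second has law $\nu_SW$. This gives the lower bound. By the chain rule and convexity, the difference $D(P_S)-D(\nu_SW)$ is at most the mean $\chi^2$-divergence from uniformity of $a_0\omega_1+b_0$ given $(u_0,\omega_1)$.

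Let $\varphi_u$ be the density of $(a_0,b_0)$ on $\mathbb F_q^2$ given $u_0=u$. Under the uniform law on $\mathbb F_q^2$, the variables $a\omega+b$, $\omega\in\Omega$, are uniform and pairwise independent. So the functions $\mathbb E[\varphi_u\mid a\omega+b]-1$ are projections of $\varphi_u$ onto mutually orthogonal subspaces. Their squared norms are the $\chi^2$-divergences in question.

By Bessel's inequality, the average of these squared norms over $\omega$ is at most $\|\varphi_u\|_2^2/|\Omega|\le\|\varphi_u\|_\infty/|\Omega|$. Finally,
$$
|\mathcal U|\,\nu_S(u)\,\|\varphi_u\|_\infty\le\frac q{(q-1)p}\le\frac2p .
$$
Averaging over $u$ with respect to $\nu_S$ proves the lemma. ∎

*The sample.* Put $\Theta=\log(k/\ell)-2$. Let $r$ be the least positive integer with $\lambda(k,k\ell r)\le\ell r\Theta$, and set $n=k\ell r$. By Assumption 1 and (17), we have $q^{1/2}\le r\le q^2$ for large $|V|$. Minimality of $r$ and monotonicity of $\lambda$ give $\lambda(k,n)>\ell(r-1)\Theta$. Consequently,
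$$
k\lambda/n=\Theta+o(1),\qquad\ell r\le\lambda=o(n). \tag{18}
$$
Draw $X_{1-d},\dots,X_n$. This takes time polynomial in $|V|$. Define the *gain* of a tree by $\Gamma(\tau)=\mathrm{IC}(\tau_\emptyset)-\mathrm{IC}(\tau)$.

**Lemma 5**
*With probability tending to one, both of the following hold.*

*(i) Uniformly over nonempty $S\subseteq\mathcal X$, we have $\Gamma(\tau_S)=np\{D(P_S)-2\}+o(n)$.*

*(ii) Every tree $\tau$ satisfies $\Gamma(\tau)\le\max_S\Gamma(\tau_S)$.*

*Proof.* Each of the $k\ell$ possible transitions has expected count $r$. Its indicators are independent along each residue class of $t$ modulo three. Put $\varepsilon=r^{-1/3}$. By Chernoff's bound, all counts lie in $[(1-\varepsilon)r,(1+\varepsilon)r]$, except with probability $O(k\ell\exp(-cr^{1/3}))=o(1)$, for an absolute constant $c>0$. We work on this event.

(i) Uniformly in $S$ and $x$, we have $N(S)=np\{1+O(\varepsilon)\}$ and $\widehat P_S(x)=P_S(x)\{1+O(\varepsilon)\}$. Since $\varepsilon\log k\to0$,
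$$
L(S)=np\{\log k-D(P_S)\}+o(n),\qquad\sum_{u\in S}L(u)=np\log\ell+o(n).
$$
Substitute these expressions and (18) into
$$
\Gamma(\tau_S)=\lambda(|S|-1)-L(S)+\sum_{u\in S}L(u). \tag{19}
$$

(ii) Delete a terminal node $wu$ of length at least two. It governs a set $A$ of at most $2r$ times. If $w$ was not a state, it becomes one that governs $A$, and the criterion is unchanged.

Otherwise, one state is saved and $A$ is merged with $A'=A_w$. Mutual information is at most the entropy of the label that distinguishes $A$ from $A'$. Therefore
$$
L(A\cup A')-L(A)-L(A')\le N(A)(1+\log n)\le2r(1+\log n)\le\lambda,
$$
by (17) and (18). So the deletion does not increase the criterion. Repeating it leaves a tree of depth at most one. ∎

We now finish the proof, working on the event of Lemma 5.

In the No case, Lemmas 3 and 4 give $D(P_S)\le1+o(1)$ whenever $p\ge\mu^2$. For $p<\mu^2$, we have $pD(P_S)\le p\log(1/p)\le2\mu^2\Lambda$. Hence every tree satisfies
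$$
\Gamma(\tau)\le2n\mu^2\Lambda+o(n)<n\mu/3 .
$$

In the Yes case, let $S$ consist of the symbols whose $\mathcal U$-component lies in $S_0$. Since $p_0<\mu$ is a constant, $N(S)\le\mu n$ for large $|V|$. Lemmas 3, 4 and 5 give
$$
\Gamma(\tau_S)\ge np_0(\Lambda-\log\Lambda-9)-o(n)\ge nR_{-9}(\mu)-n\mu^2\Lambda-o(n).
$$
Any tree that satisfies (3) therefore has
$$
\Gamma(\tau)\ge n\mu-n\mu^2\Lambda-o(n)>2n\mu/3 .
$$

Given an algorithm that achieves (3), run it on the sample and compute the gain of its output. This distinguishes the two cases in randomized polynomial time, with error probability at most $1/4+o(1)$. Instances of bounded size can be solved by enumeration. We have contradicted Assumption 2. ∎

### Proof of Theorem 4

(i) In Step 2, minimize $J_w(S)$ over all $2^k$ sets. The induction in the proof of Theorem 1 then has no error terms.

(ii) Finding a largest independent set in a three-regular graph is NP-hard (Garey & Johnson, 1979). Take such a graph with a large vertex set $V$, and orient its edges arbitrarily. Let $\mathcal X$ consist of the vertices and of two symbols $e^+,e^-$ for each edge $e$. Then $k=4|V|$.

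In $\mathbb R^{\mathcal X}$, put $g_e=1_{e^+}-1_{e^-}$, and define
$$
a_{e^\pm}=\pm4g_e,\qquad a_i=\sum_{e\text{ enters }i}g_e-\sum_{e\text{ leaves }i}g_e\quad(i\in V).
$$
The matrix $(a_u(x))$ has zero row and column sums. The squared Euclidean distance $\|a_u-a_{u'}\|^2$ equals $12$ for distinct nonadjacent vertices. It is at least $16$ for every other pair of distinct symbols.

Take any integer $M\ge k^{20}$, and put $n=k^2M$. Let $h$ be the largest integer for which $\theta=h^2/(2M)$ is at most $\lambda/(6+k^{-2})$. By Assumption 1, for large $k$ we have $h\ge\sqrt M$ and $h/M=o(k^{-4})$. In particular,
$$
\lambda=(6+\beta)\theta\qquad\text{with }k^{-2}\le\beta\le2k^{-2}.
$$

The integers $n_{ux}=M+ha_u(x)$ are positive, and all their row and column sums are equal. An Euler circuit therefore yields data $x_0,\dots,x_n$ with exactly these transition counts.

Let bars denote averages over $u\in S$. Taylor's formula gives, uniformly over nonempty $S$,
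$$
L(S)-\sum_{u\in S}L(u)=\sum_{u\in S}\sum_xn_{ux}\log\frac{n_{ux}}{\bar n_x}
=\theta\sum_{u\in S}\|a_u-\bar a\|^2+O(k^2h^3/M^2).
$$
The remainder is $o(\theta k^{-2})$. By the identity (19),
$$
\frac{\Gamma(\tau_S)}\theta=(6+\beta)(|S|-1)-\frac1{|S|}\sum_{\{u,u'\}\subseteq S}\|a_u-a_{u'}\|^2+o(k^{-2}).
$$

If $S$ is a singleton or an independent set of vertices, the right side equals $\beta(|S|-1)+o(k^{-2})$. For every other nonempty $S$, it is at most $2/k-4/k+o(k^{-2})<0$. The graph has an independent set of size at least two, and $1/n=o(\theta\beta)$. So any tree within $1/n$ of the minimum lumps a largest independent set. Taking $M=k^{20}$ makes the reduction polynomial.

(iii) Use the same construction with $M=\max\{k^{20},\lceil\exp(k^{1/a})\rceil\}$. Then $k\le(\log n)^a$, and the supposed algorithm finds a largest independent set in time $\exp\{O(|V|^{1/a})\}$. Every problem in NP reduces to this one with a polynomial increase in size. Since $a$ is arbitrary, the assertion follows. ∎
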